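# Convex biconjugates of trace functionals of unbounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Léonard computed the biconjugate, on the algebraic bidual $V^{**}$, of a convex integral functional which is finite on a space $V$ of measurable functions. We extend his formula to functionals $\tau(\gamma(h_v))$. Here $\tau$ is a faithful normal semifinite trace, $(h_v)$ is an affine family of unbounded self-adjoint operators, and $\gamma\ge0$ is convex, lower semicontinuous and tends to $+\infty$ at $+\infty$.

Two cases are covered. In the first, $\gamma(0)=0$ and $h_0=0$; this includes every vector space of self-adjoint $\tau$-measurable operators. In the second, $\gamma(-\infty)=0$ and $\tau(\gamma(h_0+\delta+\delta|h_0|))<\infty$ for some $\delta>0$; this includes partition functions of Hamiltonians.

The absolutely continuous part of an element of $V^{**}$ is obtained by a construction which contains both the Yosida–Hewitt decomposition and Simon's decomposition of quadratic forms. It is not affine in general, and an example shows that no affine decomposition can replace it.

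*Keywords:* convex conjugacy, trace functionals, von Neumann algebras, singular functionals, quadratic forms.

*Mathematics Subject Classification:* 52A41, 46L51, 47A07, 49N15.

## 1. Introduction

Let $M$ be a von Neumann algebra with a faithful normal semifinite trace $\tau$. Let $\gamma:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $\gamma(+\infty)=+\infty$. Let $C$ be a convex subset of a real vector space $V$, with $0\in C$. Given an affine family $(h_v)_{v\in C}$ of self-adjoint operators affiliated with $M$, such that $\tau(\gamma(h_v))<\infty$, put

$$\Psi(v)=\tau(\gamma(h_v))\quad(v\in C),\qquad \Psi(v)=+\infty\quad(v\in V\setminus C).\tag{1.1}$$

On the algebraic dual $V^*$ and bidual $V^{**}$, define

$$\Psi^*(\ell)=\sup_{v\in V}\{\ell(v)-\Psi(v)\},\qquad \overline\Psi(\xi)=\sup_{\ell\in V^*}\{\xi(\ell)-\Psi^*(\ell)\}.$$

Thus $\overline\Psi$ is the largest convex $\sigma(V^{**},V^*)$-lower semicontinuous function which lies below $\Psi$ on $V$. We compute it in each of the following cases:

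- **(A)** $\gamma(0)=0$ and $h_0=0$;
- **(B)** $\gamma(-\infty)=0$ and $\tau(\gamma(h_0+\delta+\delta|h_0|))<\infty$ for some $\delta>0$.

Case (A) covers every vector space of self-adjoint $\tau$-measurable operators, with $h_v=v$ and no integrability condition. Case (B) covers functionals such as $\operatorname{Tr}e^{h_0+v}$, where $h_0$ is not $\tau$-measurable. The result is that, on its effective domain,

$$\overline\Psi(\xi)=\tau(\gamma(\xi^{\rm ac}))+\sup_{y\in D}\xi^{\rm s}(y).\tag{1.2}$$

Here $D$ is a set of densities of finite entropy, $\xi^{\rm ac}$ is a self-adjoint operator which may have the eigenvalue $-\infty$, and $\xi^{\rm s}$ is a singular remainder.

**The motivations.** When $C=V$, the number $\Psi^*(\ell)$ is the minimum of an entropy under the linear constraints prescribed by $\ell$. With infinitely many constraints, Lagrange multipliers may fail to exist in $V$. They exist in $V^{**}$ whenever $\ell$ is in the intrinsic core of $\operatorname{dom}\Psi^*$. Formula (1.2) turns such a multiplier into an operator which determines the minimizer (Corollary 6.3).

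Traces are the natural limit of this problem. If $\varphi$ is a normal semifinite weight and $v\mapsto\varphi(|v|)$ is convex on the self-adjoint part of $M$, then $\varphi$ is a trace [STS].

**Some known results.** Formula (1.2) is due to Léonard [Lé1, Theorem 6.4] when $M=L^\infty(R)$ with $R$ $\sigma$-finite, $h_v=v$, $\gamma$ is finite, $\gamma(0)=0$ and $C=V$. His proof uses the conjugacy theorems of Rockafellar [Roc] and Kozek [Koz]. He later treated subspaces of an Orlicz space on which $\Psi$ need not be finite [Lé2], [Lé3]. Pennanen and Perkkiö [PeP, Theorem 14] extended the conjugacy theorem to a class of Fréchet spaces of random vectors, and Ruf [Ruf] extended it to Orlicz spaces of Banach-valued functions. These results rest on a linear splitting of a dual space into integral and singular functionals.

Conjugates of spectral functions of matrices were computed by Lewis [Lew], and duality for matrix entropies under constraints is studied in [CGM]. Linear splittings are known for the dual of $M$ [Tak] and for symmetric spaces of measurable operators [DoP]. Donald [Don] studies the variational formula for relative entropy when the perturbation is already given as a semibounded extended-valued operator. We have not found (1.2) in the literature for noncommuting unbounded operators.

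Linear splittings do not suffice in this setting. The densities which can be paired with all the $h_v$ form a hereditary cone, whose span is in general not an $M$-bimodule. On this cone, $\xi$ may define a nonclosable quadratic form. Proposition 6.2 gives an example in which exactly one operator $\xi^{\rm ac}$ makes (1.2) true, and this operator is not an affine function of $\xi$.

We do not treat integrands which depend on the point or on several variables, nor case (B) with $\delta=0$.

**Outline of the paper.** Section 2 collects trace inequalities. Section 3 constructs the absolutely continuous part, by combining Takesaki's decomposition with a lower semicontinuous envelope of the kind introduced by Simon [Sim]. Section 4 computes conjugates on an arbitrary hereditary cone (Theorem 4.2). Its cutting lemma replaces Rockafellar's pasting of two functions along a measurable set. Section 5 describes the affine minorants of $\Psi$. The main result is Theorem 6.1.

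## 2. Preliminaries on traces

**Operators and brackets.** General references are [FaK] and [Hia]. Let $S$ be the $*$-algebra of $\tau$-measurable operators, and let $L^1,L^2\subset S$ be the usual spaces. Let $\mathcal F$ be the ideal of those $x\in M$ whose left and right supports have finite trace. Subscripts $h$ and $+$ select self-adjoint and positive elements, and $s(x)$ is the support of a self-adjoint $x$. A projection is called finite if its trace is finite. We use the convention $0\cdot\infty=0$.

Bounded sets are bounded in the operator norm $\|\cdot\|$. For $w\in L^1+M$, the map $z\mapsto\tau(wz)$ is $\|\cdot\|_1$-continuous on bounded subsets of $\mathcal F$.

**(2.1) Result** ([Haa], §1). Let $\widehat M_+$ be the set of additive, positively homogeneous, lower semicontinuous maps $L^1_+\to[0,\infty]$. Its elements correspond to the $M$-valued spectral measures on $[0,\infty]$. The bracket $[a,b]=\tau(a^{1/2}ba^{1/2})$ extends from $S_+$ to a symmetric bracket on $\widehat M_+$. In each variable it is additive, is positively homogeneous and preserves increasing suprema. The map $a\mapsto[a,\cdot]$ is a bijection of $\widehat M_+$ onto the normal weights on $M$.

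By truncation and semifiniteness,

$$[a,b]=\sup\{[f,b]\,;\ f\in\mathcal F_+,\ f\le a\}.\tag{2.2}$$

In particular, $[a,\cdot]$ is $\sigma$-weakly lower semicontinuous on $M_+$.

From now on, an *operator* $a$ means an $M$-valued spectral measure $E_a$ on $[-\infty,\infty)$. For a Borel function $g\ge0$, we have $g(a)\in\widehat M_+$, and we write $\tau g(a)$ for its trace. Convex functions are extended to $-\infty$ by their limit. For two operators, put

$$\langle a,y\rangle=[a_+,y_+]+[a_-,y_-]-[a_+,y_-]-[a_-,y_+]\in[-\infty,\infty).$$

This symmetric bracket is *defined* when its first two terms are finite. It is a real number exactly when $[|a|,|y|]<\infty$.

For $\alpha,\beta>0$, the relation $c=\alpha a+\beta b$ means that

$$c_++\alpha a_-+\beta b_-=c_-+\alpha a_++\beta b_+\quad\text{in }\widehat M_+.$$

It holds for the usual operations in $S_h$, for functions of one operator, and for form sums of operators which are bounded above. This is the sense in which $(h_v)$ is assumed to be affine. Pairing the identity with $y_+$ and with $y_-$ gives

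$$\langle c,y\rangle=\alpha\langle a,y\rangle+\beta\langle b,y\rangle\quad\text{whenever the three brackets are defined.}\tag{2.3}$$

**(2.4) Result** ([Tak], III.2.14 and III.3.8). Every bounded linear functional on $M$ is uniquely of the form $\tau(w\,\cdot)+\sigma$, with $w\in L^1$ and $\sigma$ singular. Both parts are positive, or Hermitian, if the functional is. The singular functionals form an $M$-bimodule spanned by its positive elements. If $\sigma\ge0$ is singular, every nonzero projection dominates a nonzero projection on which $\sigma$ vanishes.

Let $\sigma\ge0$ be singular, $x\in M$, $e$ a finite projection and $\delta>0$. Exhaustion, applied to $\sigma(x\cdot x^*)$, gives a projection $q$ with

$$q\le e,\qquad\tau(e-q)<\delta,\qquad\sigma(xqx^*)=0.\tag{2.5}$$

Taking $x=z^{1/2}$ and $e=s(z)$ shows that each $z\in\mathcal F_+$ is an $L^1$-limit of elements $z'$ with $0\le z'\le z$ and $\sigma(z')=0$.

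**Trace inequalities.** The next lemma is the argument usually given for Klein's inequality.

**Lemma 2.1.** *Let $a,y$ be operators, and let $F_i,G_i,F'_j,G'_j$ be finitely many $[0,\infty]$-valued Borel functions. Suppose that*

$$\sum_iF_i(s)G_i(t)\le\sum_jF'_j(s)G'_j(t)$$

*for all $s$ and $t$ in Borel sets carrying $E_a$ and $E_y$. Then $\sum_i[F_i(a),G_i(y)]\le\sum_j[F'_j(a),G'_j(y)]$.*

*Proof.* Fix $\rho>1$. Choose countable Borel partitions $(A_k)$ and $(B_l)$ of the two sets such that, on each cell, each function is identically $0$, is identically $\infty$, or varies by a factor at most $\rho$. Pick $s_k\in A_k$ and $t_l\in B_l$. Each $[F(a),G(y)]$ lies within a factor $\rho^2$ of

$$\sum_{k,l}F(s_k)G(t_l)\,[E_a(A_k),E_y(B_l)].$$

The last brackets are nonnegative. Sum the scalar inequalities and let $\rho\downarrow1$. ■

A function $\theta:\mathbb R\to[0,\infty]$ is called *normalized* if it is convex and lower semicontinuous, with $\theta(0)=0$. Its conjugate $\theta^*$ is then normalized too.

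**Lemma 2.2.** *Let $\theta$ be normalized.*

*(a) For all operators $a,y$, we have $[a_+,y_+]+[a_-,y_-]\le\tau\theta(a)+\tau\theta^*(y)$.*

*(b) If $E_a(\{-\infty\})=0$ or $\theta(-\infty)=0$, then*

$$\tau\theta(a)=\sup_z\{\langle a,z\rangle-\tau\theta^*(z)\}.$$

*Here $z\in\mathcal F_h$ has finite spectrum, $s(z_\pm)\le s(a_\pm)$, $[|a|,|z|]<\infty$, and the nonzero eigenvalues of $z$ are interior to $\operatorname{dom}\theta^*$. Moreover, $\tau\theta$ is convex on $S_h$.*

*(c) If $0\le b'\le b$ in $S$ and $p$ is a projection, then $\tau\theta(b')\le\tau\theta(b)$ and $\tau\theta(b^{1/2}pb^{1/2})\le[\theta(b),p]$.*

*(d) If $r>0$ is interior to $\operatorname{dom}\theta$, then $\tau\theta$ is $\|\cdot\|_1$-Lipschitz on $\{z\in\mathcal F_+\,;\ \|z\|\le r\}$.*

*Proof.* (a) Apply Lemma 2.1 to $(st)_+\le\theta(s)+\theta^*(t)$.

(b) One inequality follows from (a). For the other, the two signs can be treated separately. Take finitely many disjoint bounded intervals $A_j\subset(0,\infty)$ with left endpoints $s_j$, finite projections $e_j\le E_a(A_j)$, and admissible eigenvalues $t_j\ge0$. For $z=\sum t_je_j$,

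$$\langle a,z\rangle-\tau\theta^*(z)\ge\sum_j(s_jt_j-\theta^*(t_j))\tau(e_j).$$

The supremum of the right side over $t_j$ and $e_j$ is $\sum\theta(s_j)\tau(E_a(A_j))$. Since $\theta$ is nondecreasing and left continuous on $(0,\infty)$, these sums increase to $\tau\theta(a_+)$ along dyadic partitions. Convexity follows from the formula, (a) and (2.3).

(c) The first inequality follows from (a) and (b). For the second, note that $\tau\theta(b^{1/2}pb^{1/2})=\tau\theta(pbp)$. If $z\ge0$ and $s(z)\le p$, Lemma 2.1 gives

$$[pbp,z]=[b,z]\le[\theta(b),s(z)]+\tau\theta^*(z).$$

Now use (b).

(d) Replace $\theta$ beyond $r$ by a tangent at $r$, of slope $L$. By (a) and (b), $\tau\theta$ is then on $\mathcal F_+$ a supremum of functions $\tau(x\,\cdot)-\tau\theta^*(x)$ with $0\le x\le L$. ■

## 3. The absolutely continuous part of a form

A *hereditary cone* is a convex cone $Q\subset S_+$ such that $0\le y'\le y\in Q$ implies $y'\in Q$. Put $Q_0=Q\cap\mathcal F$. A *form* on $Q$ is an additive, positively homogeneous map $\zeta:Q\to\mathbb R$. It extends linearly to $Q-Q$. We call it *dominated* if, for some $K\ge0$,

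$$\zeta(y)\le K(\tau(y)+\|y\|),\qquad y\in Q_0.$$

Let $\mathcal U$ be the set of operators $u$ such that $(u-\lambda)_+\in L^1$ for some $\lambda\in\mathbb R$. For $y\in\mathcal F_+$,

$$\langle u,y\rangle=\lambda\tau(y)+\tau((u-\lambda)_+y)-[(u-\lambda)_-,y].\tag{3.1}$$

Hence $\langle u,\cdot\rangle$ is $\|\cdot\|_1$-upper semicontinuous on bounded subsets of $\mathcal F_+$. We write $u\le u'$ if $\langle u,\cdot\rangle\le\langle u',\cdot\rangle$ on $\mathcal F_+$. Part (b) below shows that this is an order.

**Lemma 3.1.** *(a) Given $K\in\mathbb R$, $w\in L^1_+$ and $k\in\widehat M_+$, there is $u\in\mathcal U$ such that*

$$\langle u,y\rangle=K\tau(y)+\tau(wy)-[k,y],\qquad y\in\mathcal F_+.$$

*(b) An element $u\in\mathcal U$ is determined by the restriction of $\langle u,\cdot\rangle$ to $\mathcal F_+$.*

*Proof.* (a) The function $J(y)=\tau(wy)-[k,y]$ is affine and $\sigma$-weakly upper semicontinuous on $\{y\in M\,;\ 0\le y\le1\}$, and $J(0)=0$. Its maximizers form a nonempty compact face. By the Krein–Milman theorem, this face contains a projection $p$, and $[k,p]<\infty$.

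The span $\mathfrak m$ of $\{y\in M_+\,;\ [k,y]<\infty\}$ is a $*$-algebra containing $p$, and $J$ extends linearly to it. Let $y\in\mathfrak m_+$. Comparing $p$ with $p-\varepsilon pyp$ and with $p+\varepsilon p^\perp yp^\perp$ gives

$$J(pyp)\ge0,\qquad J(p^\perp yp^\perp)\le0.$$

Put $z=p^\perp yp$. For real $t$, the positive element $(p+tz)(p+tz)^*$ has norm at most $1+t^2\|z\|^2$. Therefore

$$J(p)+tJ(z+z^*)+t^2J(zz^*)\le(1+t^2\|z\|^2)J(p),$$

which forces $J(z+z^*)=0$. Thus $J(y)\le J(pyp)$ on $\mathfrak m_+$, and hence on $M_+$.

The map $y\mapsto J(pyp)$ is a normal positive functional. It equals $\tau(x\,\cdot)$, with $x\in L^1_+$ and $s(x)\le p$. The map $\tau(x\,\cdot)-J$ is a normal weight which vanishes at $p$. By (2.1), it equals $[n,\cdot]$, with $n\in\widehat M_+$ supported by $p^\perp$. As $x$ and $n$ have orthogonal supports, $u=K+x-n$ is an operator, and it has the required property.

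(b) For all large $\lambda$, we have $(u-\lambda)_+\in L^1$ and $p=E_u((\lambda,\infty))$ is finite. On $\{y\in\mathcal F\,;\ 0\le y\le1\}$, the function $\langle u-\lambda,\cdot\rangle$ attains its maximum $\tau((u-\lambda)_+)$ at $p$. Any maximizer satisfies $\tau((u-\lambda)_+(1-y))=0$, and so $y\ge p$. Thus the bracket determines $p$. It then determines $(u-\lambda)_+$, since $\tau((u-\lambda)_+y)=\langle u-\lambda,pyp\rangle$. Finally it determines $(u-\lambda)_-$, by (3.1) and (2.2). ■

**Definition.** An operator $u\in\mathcal U$ is a *majorant* of $\zeta$ if there is a positive singular functional $\sigma$ on $M$ such that

$$\zeta(y)\le\langle u,y\rangle+\sigma(y),\qquad y\in Q_0.$$

**Proposition 3.2.** *A dominated form $\zeta$ has a least majorant, denoted by $\zeta^{\rm ac}$.*

*Moreover, let $y\in\mathcal F_+$ satisfy $\langle\zeta^{\rm ac},y\rangle>-\infty$, and let $\varepsilon>0$. There are $z\in Q_0$ and $\eta>0$ such that $\|z\|\le\|y\|$, $\|z-y\|_1<\varepsilon$, and*

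$$\zeta(z')>\langle\zeta^{\rm ac},y\rangle-\varepsilon\quad\text{whenever }0\le z'\le z\text{ and }\tau(z-z')<\eta.\tag{3.2}$$

*Proof.* Apply the sandwich form of the Hahn–Banach theorem to the sublinear function $x\mapsto K\|x_+\|$ on $M_h$. It gives a positive functional $\varphi$ on $M$ with $\zeta-K\tau\le\varphi$ on $Q_0$. Write $\varphi=\tau(w\,\cdot)+\sigma$ as in (2.4). The form $m=K\tau+\varphi-\zeta$ is nonnegative on $Q_0$, hence increasing. Extend it by $+\infty$ to $L^1_+$, and let $k$ be its $\|\cdot\|_1$-lower semicontinuous envelope.

The function $k$ is positively homogeneous and subadditive. To prove that it is superadditive, let $y=y_1+y_2$ in $L^1_+$, with $k(y)<\infty$. Take $z_n\in Q_0$ with $z_n\to y$ in $L^1$ and $m(z_n)\to k(y)$. Write $y_i=y^{1/2}c_iy^{1/2}$, where $c_i\in M_+$ and $c_1+c_2=1$. By the Powers–Størmer inequality

$$\|z_n^{1/2}-y^{1/2}\|_2^2\le\|z_n-y\|_1,$$

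the elements $z_n^{1/2}c_iz_n^{1/2}$ converge to $y_i$ in $L^1$. They belong to $Q_0$ and their sum is $z_n$. Hence $k(y_1)+k(y_2)\le k(y)$, and $k\in\widehat M_+$.

Let $u$ be given by Lemma 3.1(a) for $K,w,k$. It is a majorant, because $k\le m$.

We prove (3.2) for $u$. Take $z_n\to y$ as above. Since $\tau((z_n-\|y\|)_+)\le\|z_n-y\|_1$ and $m$ is increasing, we may replace $z_n$ by $z_n\wedge\|y\|$. For $0\le z'\le z_n$,

$$\zeta(z')\ge K\tau(z')+\tau(wz')-m(z_n).$$

The first two terms are $\|\cdot\|_1$-continuous on bounded sets. So $z=z_n$ works for large $n$ and small $\eta$.

Finally, let $u'$ be another majorant, with singular functional $\sigma'$, and suppose that $\langle u,y\rangle>-\infty$. By (3.2) and (2.5), there is a bounded sequence $z'_n\in Q_0$, converging to $y$ in $L^1$, with $\sigma'(z'_n)=0$ and

$$\langle u',z'_n\rangle\ge\zeta(z'_n)>\langle u,y\rangle-1/n.$$

Upper semicontinuity gives $\langle u',y\rangle\ge\langle u,y\rangle$. ■

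The definition shows that $(\zeta+\lambda\tau)^{\rm ac}=\zeta^{\rm ac}+\lambda$ when $Q\subset L^1$. For forms controlled on both sides, the construction reduces to the linear one.

**Lemma 3.3.** *Suppose that $Q\supset\mathcal F_+$ and that both $\zeta$ and $-\zeta$ are dominated. Then $\zeta^{\rm ac}\in L^1+M$, and $\zeta-\tau(\zeta^{\rm ac}\,\cdot)$ agrees on $\mathcal F_h$ with a Hermitian singular functional.*

*Proof.* Embed $\mathcal F_h$ diagonally in $L^1_h\oplus M_h$. The Hahn–Banach theorem and (2.4) give $\zeta=\tau(u\,\cdot)+\sigma$ on $\mathcal F_h$, with $u\in L^1_h+M_h$ and $\sigma$ Hermitian and singular. So $u$ is a majorant. For any other majorant $u'$, we have $\tau(uz)\le\langle u',z\rangle$ for all $z\in\mathcal F_+$ annihilated by a suitable positive singular functional. By (2.5) and upper semicontinuity, $u\le u'$. ■

*Remarks.* Suppose that $M=L^\infty(R)$ and $Q\supset\mathcal F_+$. Majorants can be pasted along measurable sets, so the construction commutes with restriction to a set $A$ of finite measure. There $-\zeta$ is dominated too, because $-\zeta(y)=\zeta(\|y\|1_A-y)-\|y\|\zeta(1_A)$. By Lemma 3.3, $\zeta^{\rm ac}$ is on $A$ the density of the countably additive part of $\zeta$.

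If $M=B(\mathcal H)$, singular functionals vanish on $\mathcal F$. Then $-\zeta^{\rm ac}$ corresponds to the largest closed quadratic form below $\psi\mapsto-\zeta(|\psi\rangle\langle\psi|)$. This is the closure of Simon's regular part [Sim].

## 4. Convex conjugates on a hereditary cone

A hereditary cone need not be stable under $y\mapsto pyp$. We therefore cut operators only by passing to smaller ones.

**Lemma 4.1.** *Let $b\in S_h$, $z\in\mathcal F_h$, and let $\sigma\ge0$ be singular. There are nets $(b_i)$ and $(z_i)$ in $\mathcal F_h$ such that:*

*(i) $b_\pm=(b_i)_\pm+(b-b_i)_\pm$ and $(z_i)_\pm\le z_\pm$;*

*(ii) $\sigma(|b_i|)=\sigma(|z_i|)=0$ and $(b-b_i)z_i=0$;*

*(iii) $\|z-z_i\|_1\to0$, and $[k,(b_i)_\pm]\to[k,b_\pm]$ for every $k\in\widehat M_+$;*

*(iv) $\tau\theta(b-b_i)\to0$ for every normalized $\theta$ with $\tau\theta(b)<\infty$.*

*Proof.* Put $a_\pm=b_\pm^{1/2}$. The index is $i=(g_+,g_-,\delta)$. Here $\delta$ decreases to $0$, and $g_\pm$ increases through the finite projections lying between the left support of $a_\pm s(z)$ and $s(b_\pm)$.

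Choose a spectral projection $e$ of $|b|$ such that $be$ is bounded and $\tau(1-e)<\delta/2$. Then $\tau(g_\pm-g_\pm\wedge e)<\delta/2$. By (2.5) with $x=a_\pm e$, there are projections $q_\pm\le g_\pm\wedge e$ with

$$\tau(g_\pm-q_\pm)<\delta,\qquad\sigma(a_\pm q_\pm a_\pm)=0.$$

Set $b_i=a_+q_+a_+-a_-q_-a_-$. Then

$$b-b_i=a_+(1-q_+)a_+-a_-(1-q_-)a_-.$$

Fix a sign $\iota$. The two operators

$$(1-q_\pm)a_\pm z_\iota^{1/2}=(g_\pm-q_\pm)a_\pm z_\iota^{1/2}$$

have right supports of trace less than $\delta$, contained in $s(z_\iota)$. Remove these supports and use (2.5) again. We obtain a projection $p_\iota\le s(z_\iota)$, annihilated by both operators, with

$$\tau(s(z_\iota)-p_\iota)<3\delta,\qquad\sigma(z_\iota^{1/2}p_\iota z_\iota^{1/2})=0.$$

Set $z_i=z_+^{1/2}p_+z_+^{1/2}-z_-^{1/2}p_-z_-^{1/2}$. Then (i) and (ii) hold, and $\|z-z_i\|_1\le6\delta\|z\|$.

Along the net, $q_\pm\to s(b_\pm)$ $\sigma$-weakly. By (2.2), the function $q\mapsto[k,a_\pm qa_\pm]$ is a supremum of functions $[a_\pm fa_\pm,q]$. It is therefore lower semicontinuous. It is also at most $[k,b_\pm]$ on projections, which proves (iii). Finally, Lemma 2.2(c) gives

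$$\tau\theta(b-b_i)\le[\theta(b_+),1-q_+]+[\theta(-b_-),1-q_-].$$

This tends to $0$, since $\theta(\pm b_\pm)$ is in $L^1$ and is supported by $s(b_\pm)$. ■

**Theorem 4.2.** *Let $\theta$ be normalized and finite at some $t_0>0$. Let $\zeta$ be a form on a hereditary cone $Q$. Assume that $\theta=+\infty$ on $(-\infty,0)$ or that $Q\supset\mathcal F_+$. Put*

$$D=\{y\in S_h\,;\ |y|\in Q,\ \tau\theta(y)<\infty\},\qquad c=\sup_{y\in D}\{\zeta(y)-\tau\theta(y)\}.$$

*If $\zeta$ is dominated and $\tau\theta^*(\zeta^{\rm ac})<\infty$, then*

$$c=\tau\theta^*(\zeta^{\rm ac})+\sup_{y\in D}\{\zeta(y)-\langle\zeta^{\rm ac},y\rangle\}.\tag{4.1}$$

*Otherwise $c=+\infty$.*

*Proof.* The inequality $\le$ in (4.1) follows from Lemma 2.2(a). It remains to assume $c<\infty$ and to prove the two stated conditions and the reverse inequality.

For $0\ne y\in Q_0$, testing at $t_0y/\|y\|$ gives

$$t_0\,\zeta(y)\le c\|y\|+\theta(t_0)\tau(y).$$

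So $\zeta$ is dominated. Put $u=\zeta^{\rm ac}$. If $\theta$ is finite at some negative point, then $-\zeta$ is dominated in the same way, and Lemma 3.3 applies. We call this the two-sided case. In the other, one-sided, case we have $D\subset S_+$. In both cases there is a singular $\sigma\ge0$ such that

$$\zeta(f)\le\langle u,f\rangle\quad\text{for }f\in D\cap\mathcal F\text{ with }\sigma(|f|)=0,\tag{4.2}$$

with equality in the two-sided case.

Fix a real $\alpha<\tau\theta^*(u)$. We claim that there are $z\in D\cap\mathcal F$ and $\eta>0$ such that

$$\zeta(z')-\tau\theta(z)>\alpha\quad\text{if }z'_\pm\le z_\pm,\ \ \sigma(|z'|)=0,\ \ \|z-z'\|_1<\eta.\tag{4.3}$$

Lemma 2.2(b), applied to $\theta^*$ and $u$, provides $y$ with $\langle u,y\rangle-\tau\theta(y)>\alpha$. In the two-sided case take $z=y$, and use the equality in (4.2) together with $u\in L^1+M$. In the one-sided case $y\ge0$, and either $y=0$ or $\|y\|$ is interior to $\operatorname{dom}\theta$. The claim then follows from (3.2) and Lemma 2.2(d).

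Let $b\in D$, and apply Lemma 4.1 to $b,z,\sigma$. The sum $y_i=(b-b_i)+z_i$ is orthogonal. Hence

$$|y_i|\le|b|+|z|,\qquad\tau\theta(y_i)\le\tau\theta(b-b_i)+\tau\theta(z).$$

Thus $y_i\in D$, and similarly $b_i\in D$. By (4.2) and (4.3), eventually

$$c\ge\zeta(y_i)-\tau\theta(y_i)\ge\zeta(b)-\langle u,b_i\rangle-\tau\theta(b-b_i)+\alpha.$$

Taking $b=0$ gives $\tau\theta^*(u)\le c$. Consequently $\langle u,b\rangle$ is defined for every $b\in D$, and $\langle u,b_i\rangle\to\langle u,b\rangle$ by Lemma 4.1(iii). Passing to the limit gives $c\ge\zeta(b)-\langle u,b\rangle+\alpha$. Let $\alpha\uparrow\tau\theta^*(u)$. ■

The theorem also supplies a substitute for weak compactness. The idea of keeping the absolutely continuous part of a weak* limit goes back to Bukhvalov and Lozanovskii [BuL].

**Corollary 4.3.** *Let $\theta$ be normalized and finite near $0$, with $\theta(+\infty)=+\infty$. Let $(y_\alpha)$ be a family in $\mathcal F_h$ such that $\lim\tau\theta^*(y_\alpha)<\infty$, limits being taken along an ultrafilter. Put $\zeta(f)=\lim\tau(fy_\alpha)$ for $f\in\mathcal F_+$.*

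*Then $y=\zeta^{\rm ac}$ exists, belongs to $L^1+M$, and satisfies $\tau\theta^*(y)<\infty$. For every operator $a$ with $\tau\theta(a)<\infty$,*

$$\lim\{\langle a,y_\alpha\rangle-\tau\theta^*(y_\alpha)\}\le\langle a,y\rangle-\tau\theta^*(y).\tag{4.4}$$

*If all $y_\alpha\ge0$, then $y\ge0$ and $[k,y]\le\lim[k,y_\alpha]$ for every $k\in\widehat M_+$.*

*Proof.* We may assume that $\tau\theta^*(y_\alpha)$ is bounded. The set

$$Q=\{x\in S_+\,;\ \lim[x,|y_\alpha|]<\infty\}$$

is a hereditary cone. It contains every $f\in\mathcal F_+$, by Lemma 2.2(a) applied to $\pm\varepsilon f$. Extend $\zeta$ to $Q$ by $\zeta(x)=\lim\langle x,y_\alpha\rangle$.

By Lemma 2.2(a), the number $c$ of Theorem 4.2 is at most $\lim\tau\theta^*(y_\alpha)$. We are in the two-sided case, so $y\in L^1+M$. Formula (4.1) gives (4.4) when $a\in S_h$ and $|a|\in Q$. If $a\in S_h$ and $|a|\notin Q$, the positive terms of $\langle a,y_\alpha\rangle$ stay bounded, so the left side of (4.4) is $-\infty$.

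Suppose that $y_\alpha\ge0$. Lemma 3.3 and (2.5) give $0\le\tau(fy)\le\zeta(f)$ for $f\in\mathcal F_+$. The last assertion follows from (2.2).

Finally, let $a\notin S_h$ with $\tau\theta(a)<\infty$. Since $\theta(+\infty)=+\infty$, we have $a_+\in S_+$. Hence $a_-\notin S_+$, which forces $\theta=0$ on $(-\infty,0]$ and thus $y_\alpha\ge0$. Combine (4.4) for $a_+$ with the last assertion for $k=a_-$. ■

## 5. Duality for an affine family

We return to (1.1) and assume (A) or (B). Define

$$Q=\{y\in S_+\,;\ [|h_v|,y]<\infty\text{ for all }v\in C\},$$

with the additional requirement $y\in L^1$ in case (B). This is a hereditary cone. Put

$$D=\{y\in S_h\,;\ |y|\in Q,\ \tau(\gamma^*(y)_+)<\infty\},\qquad H(y)=\tau\gamma^*(y).\tag{5.1}$$

In case (B), $\gamma$ is nondecreasing, $\gamma^*=+\infty$ on $(-\infty,0)$, and $\gamma^*$ may take negative values. We approximate $\gamma$ by normalized functions. For integers $n$ so large that $\gamma$ is finite near $-n$, put

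$$\gamma_n(s)=(\gamma(s-n)-\gamma(-n))_+,\qquad H_n(y)=\tau\gamma_n^*(y)-n\tau(y).$$

Each $\gamma_n$ is normalized, is finite near $0$, vanishes on $(-\infty,0]$ and tends to $+\infty$ at $+\infty$. Let $\mathcal K=\{y\in L^1_+\,;\ \tau(\gamma^*(y)_+)<\infty\}$.

**Lemma 5.1.** *Assume (B).*

*(a) For every operator $a$, $\tau\gamma_n(a+n)\uparrow\tau\gamma(a)$.*

*(b) For $y\in L^1_+$, $H_n(y)<\infty$ if and only if $y\in\mathcal K$. In that case $H_n(y)\downarrow H(y)\in[-\infty,\infty)$.*

*(c) If $\tau\gamma(a)<\infty$ and $y\in\mathcal K$, then $\langle a,y\rangle$ is defined and $\langle a,y\rangle\le\tau\gamma(a)+H(y)$.*

*(d) If moreover $y\in\mathcal F$, then $H(y)$ is finite and*

$$\langle a,y\rangle-H(y)\le[(a+n)_+,y]-\tau\gamma_n^*(y)+\tau\gamma(a\wedge(-n)).$$

*Proof.* Part (a) is monotone convergence. For $t\ge0$,

$$\gamma_n^*(t)-nt=\gamma(-n)+\sup_{r\ge-n}\{rt-\gamma(r)\}.$$

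This is the conjugate of $(\gamma-\gamma(-n))_+$. It has the same domain as $\gamma^*$ and decreases to $\gamma^*$. On that domain, the difference $d_n(t)=\gamma_n^*(t)-nt-\gamma^*(t)$ satisfies $0\le d_n\le\gamma(-n)$ and $d_n(0)=0$. Since $\gamma_n^*(t)=O(t)$ as $t\downarrow0$, there is a constant $L_n$ such that

$$\gamma^*(t)_+\le\gamma_n^*(t)\le\gamma^*(t)_++L_nt,\qquad t\ge0.$$

This proves (b). For (c), apply Lemma 2.2(a) to $\gamma_n$ and $a+n$, and let $n\to\infty$.

For (d), we first show that

$$d_n(t)\le\gamma(s\wedge(-n))+(s+n)_-\,t.\tag{5.2}$$

This is clear if $s\ge-n$ or $s=-\infty$. Otherwise, take $r\ge-n$ with $\gamma(r)<\infty$, and put $r'=r+s+n$. By convexity, $\gamma(r')+\gamma(-n)\le\gamma(r)+\gamma(s)$. Together with $\gamma^*(t)\ge r't-\gamma(r')$, this gives

$$\gamma(-n)+rt-\gamma(r)-\gamma^*(t)\le\gamma(s)+(s+n)_-\,t,$$

and (5.2) follows. By Lemma 2.1,

$$\tau d_n(y)\le\tau\gamma(a\wedge(-n))+[(a+n)_-,y].$$

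Since $H(y)=H_n(y)-\tau d_n(y)$, with both terms finite, we obtain (d). ■

In either case, let $\mathcal Y=\{y\in\mathcal F_h\,;\ \tau(\gamma^*(y)_+)<\infty\}$. By Lemmas 2.2 and 5.1, $\mathcal Y$ is convex, $H$ is finite and convex on $\mathcal Y$, and

$$\Psi(v)=\sup_{y\in\mathcal Y}\{\langle h_v,y\rangle-H(y)\},\qquad v\in C.\tag{5.3}$$

The same lemmas show that $H$ is finite on $D$, and that each $y\in D$ defines a real affine minorant $v\mapsto\langle h_v,y\rangle-H(y)$ of $\Psi$ on $C$. These minorants dominate all the others.

**Proposition 5.2.** *Assume (A) or (B). If $\ell\in V^*$ and $c=\Psi^*(\ell)<\infty$, there is $y\in D$ such that*

$$\ell(v)-c\le\langle h_v,y\rangle-H(y),\qquad v\in C.\tag{5.4}$$

*Proof.* On $C\times\mathcal Y$, put

$$\Lambda(v,y)=\langle h_v,y\rangle-H(y)-\ell(v)+c\in[-\infty,\infty).$$

By (2.3), $\Lambda$ is affine in $v$ and concave in $y$. By (5.3), $0\le\sup_y\Lambda(v,y)<\infty$. Given $v_1,\dots,v_m\in C$, consider the convex set

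$$G=\{x\in\mathbb R^m\,;\ \text{for some }y\in\mathcal Y,\ x_j\le\Lambda(v_j,y)\text{ for all }j\}.$$

At a probability vector $\lambda$ with positive coordinates, its support function equals $\sup_y\Lambda(\sum\lambda_jv_j,y)\in[0,\infty)$. In particular, $G\neq\emptyset$. By convexity, the support function is nonnegative on the whole simplex. It is $+\infty$ at any vector with a negative coordinate. Hence $0\in\overline G$.

Take an ultrafilter finer than the order filter on the pairs formed by a finite subset of $C$ and a tolerance. We obtain $y_\alpha\in\mathcal Y$ such that

$$\ell(v)-c\le\lim\{\langle h_v,y_\alpha\rangle-H(y_\alpha)\},\qquad v\in C.\tag{5.5}$$

*Case (A).* Suppose first that $\gamma$ is finite near $0$. Taking $v=0$ gives $\lim H(y_\alpha)\le c$. Corollary 4.3, with $\theta=\gamma$, gives $y$ satisfying (5.4) and $H(y)<\infty$. All the brackets in (5.4) are then finite, so $y\in D$.

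If $\gamma=+\infty$ on $(0,\infty)$ or on $(-\infty,0)$, replace it there by $|s|$ before starting the proof. This leaves $\Psi$ unchanged and increases $\gamma^*$. So the element $y$ obtained for the new function also works for $\gamma$.

*Case (B).* By (5.5), we may assume that $\langle h_0,y_\alpha\rangle-H(y_\alpha)\ge-c-1$ for all $\alpha$. Lemma 5.1(c), with $a=h_0+\delta+\delta|h_0|$, gives

$$\delta\,[1+|h_0|,y_\alpha]\le\tau\gamma(h_0+\delta+\delta|h_0|)+c+1.$$

Lemma 5.1(d), with $a=h_0$, then shows that $\tau\gamma_n^*(y_\alpha)$ is bounded in $\alpha$ for each $n$.

Apply Corollary 4.3 with $\theta=\gamma_n$. The resulting $y$ does not depend on $n$. It is positive, and $[1+|h_0|,y]<\infty$. By Lemma 5.1(b) and (c), $y\in\mathcal K$ and $H(y)$ is finite. Now (5.5), Lemma 5.1(d) and (4.4) for $(h_v+n)_+$ give

$$\ell(v)-c\le[(h_v)_+,y]-[(h_v)_-\wedge n,y]-H_n(y)+\tau\gamma(h_v\wedge(-n)).$$

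The last term tends to $0$ by dominated convergence. Letting $n\to\infty$ gives (5.4), and hence $y\in D$. ■

## 6. The biconjugate of a convex trace functional

Let $\overline C$ be the $\sigma(V^{**},V^*)$-closure of $C$. For $y\in Q$, the real affine function $v\mapsto\langle h_v,y\rangle$ extends from $C$ to an affine function on $V$, and then to a continuous affine function on $V^{**}$. Its value at $\xi\in\overline C$ does not depend on the extension. We denote this value by $h_\xi(y)$. Then $h_\xi$ is a form on $Q$.

If $h_\xi$ is dominated, let $\xi^{\rm ac}$ be its least majorant, given by Proposition 3.2. Define

$$W=\{\xi\in\overline C\,;\ h_\xi\text{ is dominated and }\tau\gamma(\xi^{\rm ac})<\infty\}.$$

For $\xi\in W$ and $y\in D$, put

$$\xi^{\rm s}(y)=h_\xi(y)-\langle\xi^{\rm ac},y\rangle\in(-\infty,+\infty].$$

**Theorem 6.1.** *Let $\tau$ be a faithful normal semifinite trace on $M$. Let $\gamma:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $\gamma(+\infty)=+\infty$. Let $\Psi$ be given by (1.1), and assume (A) or (B). With $D$ as in (5.1), for every $\xi\in V^{**}$,*

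$$\overline\Psi(\xi)=\begin{cases}\tau(\gamma(\xi^{\rm ac}))+\displaystyle\sup_{y\in D}\xi^{\rm s}(y)&\text{if }\xi\in W,\\[1ex]+\infty&\text{otherwise.}\end{cases}$$

*Proof.* If $\xi\notin\overline C$, there is $\ell\in V^*$ with $\xi(\ell)>\sup_C\ell$. Since $\Psi\ge0$, we have $\Psi^*(t\ell)\le t\sup_C\ell$ for $t>0$. Hence $\overline\Psi(\xi)=+\infty$.

Let $\xi\in\overline C$. The number $\overline\Psi(\xi)$ is the supremum of the values at $\xi$ of the affine minorants of $\Psi$. By Proposition 5.2 and the observation preceding it,

$$\overline\Psi(\xi)=\sup_{y\in D}\{h_\xi(y)-H(y)\}.\tag{6.1}$$

*Case (A).* Since $\gamma(+\infty)=+\infty$, the function $\gamma^*$ is finite at some positive point. If it is also finite at a negative point, then $|s|\le K(1+\gamma(s))$ for some $K$, and so $Q\supset\mathcal F_+$. Theorem 4.2 therefore applies to $\theta=\gamma^*$ and $\zeta=h_\xi$, and gives the result.

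*Case (B).* For $\xi\in W$, the inequality $\le$ follows from (6.1) and Lemma 5.1(c). Conversely, suppose that $\overline\Psi(\xi)<\infty$. Apply Theorem 4.2 to $\theta=\gamma_n^*$ and $\zeta=h_\xi+n\tau$. By Lemma 5.1(b), its set $D$ is the present one, and its number $c$ is at most $\overline\Psi(\xi)$. Hence $h_\xi$ is dominated and

$$\tau\gamma_n(\xi^{\rm ac}+n)+\sup_{y\in D}\{h_\xi(y)-\langle\xi^{\rm ac},y\rangle\}\le\overline\Psi(\xi).$$

The supremum is nonnegative, since $0\in D$. Letting $n\to\infty$ and using Lemma 5.1(a), we obtain $\xi\in W$ and the reverse inequality. ■

*Remarks.* For any vector space $V\subset S_h$ and any normalized $\gamma\not\equiv0$, take $h_v=v$ and $C=\{v\in V\,;\ \tau\gamma(v)<\infty\}$. This set is convex by Lemma 2.2(b). After a change of sign if necessary, $\gamma(+\infty)=+\infty$, and case (A) applies.

Under the assumptions of [Lé1, Theorem 6.4], we have $M=L^\infty(R)$, $C=V$, $\overline C=V^{**}$ and $Q\supset\mathcal F_+$. Young's inequality for $\pm v$ gives $D=\{f\,;\ \int\gamma^*(f)\,dR<\infty\}$. By the remarks in Section 3, $\xi^{\rm ac}$ is the usual absolutely continuous part. So Theorem 6.1 contains Léonard's formula.

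**No affine decomposition is possible.** Let $M=B(\ell^2)$, $\tau=\operatorname{Tr}$ and $\gamma=\exp$. Let $N$ be the diagonal operator with eigenvalues $1,2,3,\dots$. Take $V=C=M_h$ and $h_v=-N^2+v$. Then (B) holds, and

$$D=Q=\{y\in L^1_+\,;\ [N^2,y]<\infty\}.$$

**Proposition 6.2.** *In this example the following hold.*

*(a) If $\overline\Psi(\xi)<\infty$, then $u=\xi^{\rm ac}$ is the only operator with $\operatorname{Tr}e^u<\infty$ and*

$$\overline\Psi(\xi)=\operatorname{Tr}e^u+\sup_{y\in D}\{h_\xi(y)-\langle u,y\rangle\}.$$

*(b) There are a rank-one projection $y\in D$ and a segment in $\operatorname{dom}\overline\Psi$ on which $\xi\mapsto\langle\xi^{\rm ac},y\rangle$ is not affine.*

*Proof.* (a) We use the argument familiar from generalized entropic projections [Csi]. Let $(y_j)$ be a maximizing sequence in (6.1), and let $u$ be as stated. Apply Lemma 2.1, after rearranging terms, to

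$$(\sqrt t-e^{s/2})^2\le e^s+t\log t-t-st.$$

We obtain

$$\|y_j^{1/2}-e^{u/2}\|_2^2\le\operatorname{Tr}e^u+H(y_j)-\langle u,y_j\rangle\le\overline\Psi(\xi)-h_\xi(y_j)+H(y_j)\to0.$$

So the sequence $(y_j)$ determines $u$.

(b) For $\psi\in\operatorname{dom}N$ and $0\le t\le1$, put $L\psi=\sum_j\psi_j$ and

$$q_t(\psi)=t\|N\psi\|^2+(1-t)\|N^{1/2}\psi\|^2+|L\psi|^2.$$

Since $\sum j^{-2}<\infty$, we have $q_t(\psi)=(B_tN\psi\mid N\psi)$ with $B_t$ bounded. Thus $q_t$ defines the form $y\mapsto\operatorname{Tr}(B_tNyN)$ on $Q$. The space $Q-Q$ embeds in $V^*$, so every form on $Q$ equals some $h_\xi$. We can therefore choose $\xi_t\in V^{**}$, affine in $t$, with $h_{\xi_t}=-q_t$.

For $t>0$, the quadratic form $q_t$ is closed. If $A_t\ge N$ is its operator, then $\xi_t^{\rm ac}=-A_t$ and $\xi_t^{\rm s}=0$.

For $t=0$, the operator $-N$ is a majorant. Since $\sum j^{-1}=\infty$, the functional $L$ is unbounded for the norm $\|N^{1/2}\psi\|$. Its kernel is therefore a form core for $N$. On this kernel every majorant dominates the form of $-N$. By upper semicontinuity, every majorant is at least $-N$. Hence $\xi_0^{\rm ac}=-N$ and $\xi_0^{\rm s}\le0$.

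By Theorem 6.1, $\overline\Psi(\xi_t)\le\operatorname{Tr}e^{-N}<\infty$ for all $t$. Let $y$ project onto the first basis vector. Then $\langle\xi_t^{\rm ac},y\rangle=-2$ for $t>0$, while $\langle\xi_0^{\rm ac},y\rangle=-1$. ■

**A direct consequence.** Suppose that $C=V$, and let $\ell\in V^*$. Consider the problem

$$\text{minimize }H(y)-\langle h_0,y\rangle\text{ over }y\in D,\quad\text{subject to }\langle h_v,y\rangle-\langle h_0,y\rangle=\ell(v)\text{ for all }v\in V.\tag{6.2}$$

**Corollary 6.3.** *Under the assumptions of Theorem 6.1, suppose that $C=V$ and that $\gamma$ is finite and differentiable. Let $\ell$ be in the intrinsic core of $\operatorname{dom}\Psi^*$. Then $\Psi^*$ has a subgradient $\xi\in V^{**}$ at $\ell$. For any such $\xi$, the unique solution of (6.2) is $\gamma'(\xi^{\rm ac})$, taken to be $0$ where $\xi^{\rm ac}=-\infty$.*

*Proof.* The subgradient exists by the Hahn–Banach theorem. By Young's inequality, every feasible $y$ has value at least $\Psi^*(\ell)$. A nonnegative affine function on $V$ is constant, so the element given by Proposition 5.2 is feasible and attains this value.

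Let $y$ be any minimizer, and put $u=\xi^{\rm ac}$. Then

$$\overline\Psi(\xi)=\xi(\ell)-\Psi^*(\ell)=h_\xi(y)-H(y).$$

Theorem 6.1 and Young's inequality give $\tau\gamma(u)+H(y)=\langle u,y\rangle$. In particular, $y$ vanishes on $E_u(\{-\infty\})$.

Let $A,B\subset\mathbb R$ be compact, with $\gamma'(A)\cap B=\emptyset$. The function $\gamma(s)+\gamma^*(t)-st$ is nonnegative everywhere and has a positive lower bound on $A\times B$. By Lemma 2.1, $[E_u(A),E_y(B)]=0$, so these two projections are orthogonal. By $\sigma$-compactness, $\gamma'(u)$ and $y$ have the same spectral projection on every closed set. Hence $y=\gamma'(u)$. ■
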